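\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathrm{i}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\stm}[1]{\medskip\textit{#1:}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1:}}

\begin{document}
\title[Sharp noise bounds for Luenberger type observers]{Sharp noise bounds for Luenberger type observers of a class of triangular systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider globally Lipschitz triangular systems whose couplings have given convex moduli of monotonicity. Up to factors depending only on the dimension $n$, we determine the least worst case error of a constant gain Luenberger type observer under measurement noise of size $\delta$. For cubic moduli and small $\delta$ it has order $\delta^{1/\alpha}$, with $\alpha=3,11,41,153,\dots$ for $n=2,3,4,5,\dots$, although the measurements determine the state of the extremal system with $\alpha=3^{n-1}$. For slopes in $[1/\kappa,1]$, $\kappa\ge4$, it has order $\kappa^{n(n-1)/2}\delta$. The lower bound extends to time-varying gains in two cases: for small $\delta$, when accuracy is certified by symmetric convex invariant sets, such as the ellipsoids of Boskos and Tsinias; and when one gain serves the whole class and all moduli, except possibly the first and the last, are linear.
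\end{abstract}

\maketitle

\section{INTRODUCTION}

We ask how accurately the state of a triangular system with noisy output
\begin{subequations}\label{sys}
\begin{align}
\dot x_i&=f_i(t,x_1,\dots,x_{i+1}),\ i=1,\dots,n-1,\qquad \dot x_n=f_n(t,x_1,\dots,x_n),\\
y&=x_1+\nu(t),\qquad |\nu(t)|\le\delta,
\end{align}
\end{subequations}
where $n\ge2$, can be estimated by a Luenberger type observer
\begin{equation}\label{obs}
\dot z=f(t,y,z_2,\dots,z_n)+K(t)(y-z_1).
\end{equation}
Boskos and Tsinias \cite{BT14} treated the case $\delta=0$ for forward complete, locally Lipschitz systems in which each $f_i$ is strictly monotone in $x_{i+1}$. They showed that an observer \eqref{obs} converges for all initial states in a known ball, and that a switching sequence of such observers converges globally; see also \cite{BT12,TBT}. Their gain is built recursively. Each step divides by a lower bound for a difference quotient of some $f_i$, taken at a threshold that comes from the previous step, so the losses compound. We show that a compounding loss is inherent in \eqref{obs}, for constant gains and for two classes of time-varying gains, and we find its exact order.

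For slopes bounded away from zero, constant gains were constructed by Gauthier and Kupka \cite{GK}, using a lemma of Dayawansa. For a chain of integrators with bounded input, tuned linear gains attain the optimal order of error under bounded noise \cite{VK}. Error bounds for non-Lipschitz triangular forms are given in \cite{BPA}, and the sensitivity of particular designs to noise is compared in \cite{AM}. Freeman and Kokotovi\'c \cite{FK} observed that quadratic Lyapunov functions can force large gains in recursive feedback design. We know of no earlier sharp lower bound for \eqref{obs} in terms of the degeneracy of the couplings.

Fix convex functions $\rho_1,\dots,\rho_{n-1}$ on $\R_{\ge0}$ with $\rho_i(0)=0$ and $0<\rho_i(r)\le r/4$ for $r>0$. Let $\Sigma$ be the class of systems \eqref{sys} that satisfy the following global and quantitative form of the assumptions in \cite{BT14}.

\textbf{H1.} Each $f_i$ is continuous, and is Lipschitz with constant $1$ in each state variable.

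\textbf{H2.} $f_i(t,x_1,\dots,x_i,s+r)-f_i(t,x_1,\dots,x_i,s)\ge\rho_i(r)$ for $i<n$, $r\ge0$ and all values of the other arguments.

The rest of this section gives the definitions and the two main results. Section 2 studies the error equation of a family of test systems. Sections 3 and 4 prove the theorems, and an autonomous example closes the paper.

\stm{Notations and definitions} We write $|\cdot|$ for the maximum norm, $B_r$ for its closed ball of radius $r$ about zero, $\one_j$ for the $j$th unit vector and $\one$ for a vector of ones. The letters $c,C$ denote positive constants which depend only on $n$ and may change between occurrences. A gain is a continuous map $K:\R_{\ge0}\to\R^n$, and noises are measurable. With $e:=x-z$, put
\[
\cE(f,K,\delta):=\sup_{x(0),\,z(0),\,|\nu|\le\delta}\ \limsup_{t\to\infty}|e(t)|.
\]
A \textbf{tube of radius $\eps$} is a family of compact convex sets $\cC_t=-\cC_t\subset B_\eps$, $t\ge t_0$, which contain a common neighborhood of zero when $t$ ranges over any bounded interval. It is a \textbf{certificate} for $(f,K,\delta)$ if $e(s)\in\cC_s$ implies $e(t)\in\cC_t$, for $t\ge s\ge t_0$ and all solutions of \eqref{sys}, \eqref{obs} on $[s,t]$ with $|x|\le4$. The ellipsoids $\{e:e'P(t)e\le g(t)\}$ on which the proofs of \cite{BT14} rest form a tube.

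The functions $D_i(r):=\rho_i(r)/r$, with $D_i(0):=D_i(0+)$, are continuous and nondecreasing. Put $\varphi_i(s):=sD_i(2|s|)$. For $\eps>0$ define
\begin{equation}\label{rec}
r_n:=\eps,\quad h_n:=1,\qquad h_i:=h_{i+1}D_i(r_{i+1}),\quad r_i:=h_ir_{i+1},\quad i=n-1,\dots,1,
\end{equation}
and
\[
\Phi(\eps):=r_1,\qquad \Phi_0(\eps):=\rho_1\circ\dots\circ\rho_{n-1}(\eps).
\]
Both $\Phi$ and $\Phi_0$ are increasing homeomorphisms of $(0,\infty)$. Our examples have the form
\begin{equation}\label{chain}
\dot x_i=x_i+\psi_i(t,x_{i+1}),\ i=1,\dots,n-1,\qquad \dot x_n=x_n.
\end{equation}

\stm{Theorem 1.1} (i) For every $\delta>0$ there is a constant gain $K$ such that $\cE(f,K,\delta)\le C\Phi^{-1}(\delta)$ for all $f\in\Sigma$. This gain has a certificate of radius $C\Phi^{-1}(\delta)$, common to all $f\in\Sigma$.

\noindent(ii) There is a single system $f^*\in\Sigma$, of the form \eqref{chain} and smooth in $t$, such that
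\[
\cE(f^*,K,\delta)\ge c\,\Phi^{-1}(\delta)\quad\text{for every constant gain $K$ and every $\delta>0$.}
\]
\noindent(iii) For every system in $\Sigma$ of the form \eqref{chain}, two solutions compatible with the same measurement on $[t-1,t]$ differ at time $t$ by at most $C\Phi_0^{-1}(\delta)$. $\triangleleft$

\stm{Theorem 1.2} (i) Let $f$ be an autonomous system \eqref{chain} in which each $\psi_i$ is locally Lipschitz, equals $\varphi_i$ near zero, and has difference quotients at least $1$ on $[2,4]$. There is $\delta_0>0$ such that, for $0<\delta\le\delta_0$ and every gain $K(\cdot)$, every certificate for $(f,K,\delta)$ has radius at least $c\,\Phi^{-1}(\delta)$.

\noindent(ii) Assume that $\rho_i$ is linear for $2\le i\le n-2$, which is no restriction if $n\le3$. Then $\sup_{f\in\Sigma}\cE(f,K,\delta)\ge c\,\Phi^{-1}(\delta)$ for every gain $K(\cdot)$ and every $\delta>0$. $\triangleleft$

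\medskip
Theorem 1.1(iii) is elementary. It serves as a benchmark, since an estimator that selects any solution compatible with the data has that accuracy. If $\rho_i(r)$ has order $r^{m_i}$ near zero, then $\Phi_0(\eps)$ has order $\eps^{m_1\cdots m_{n-1}}$, while $\Phi(\eps)$ has order $\eps^{\alpha_1}$, where
\[
\alpha_{n+1}=\alpha_n=1,\qquad \alpha_i=(m_i+1)\alpha_{i+1}-\alpha_{i+2}.
\]
The two exponents differ as soon as $m_i>1$ for some $i\ge2$. For cubic moduli, $\alpha_1$ grows like $(2+\sqrt3)^n$ instead of $3^n$. Theorem 1.2(i) applies to the polynomial chains $\psi_i(s)=s^{m_i}$ with odd $m_i\ge3$, which belong to the class of \cite{BT12}: take $\rho_i(r)=2^{1-m_i}r^{m_i}$ near zero. For $\rho_i(r)=r/\kappa$, which is the setting of \cite{GK}, the least noise amplification of a gain serving the whole class, constant or not, has order $\kappa^{n(n-1)/2}$. The benchmark is $\kappa^{n-1}$.

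We do not decide whether Theorem 1.2(ii) holds for arbitrary moduli when $n\ge4$. Gains that depend on $z$ or $y$ are not considered.

\section{PRELIMINARY RESULTS}

Fix $\delta>0$ and a gain $K$. For an input $v(t)\in[0,1]^{n-1}$, consider \eqref{chain} with
\begin{equation}\label{test}
\psi_i(t,s):=v_i(t)s+(1-v_i(t))\varphi_i(s).
\end{equation}
The derivative of $\varphi_i$ is even, nondecreasing in $|s|$ and at most $1/4$. Hence its integral over an interval of length $r$ is at least $2\varphi_i(r/2)=\rho_i(r)$, and this test system belongs to $\Sigma$ if $v$ is continuous.

Let $k:=K+\one_1$, and let $A(a)$ be the matrix with superdiagonal $a_1,\dots,a_{n-1}$ and zeros elsewhere. Along the solution $x\equiv0$ the error satisfies
\begin{subequations}\label{adm}
\begin{gather}
\dot e=e+A(a(t))e-k(t)(e_1+\nu(t)),\qquad|\nu(t)|\le\delta,\label{err}\\
D_i(2|e_{i+1}(t)|)\le a_i(t)\le1,\qquad i=1,\dots,n-1,
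\end{gather}
\end{subequations}
with $a_i=v_i+(1-v_i)D_i(2|e_{i+1}|)$. A solution of \eqref{adm} with measurable $a,\nu$ is called an \textbf{admissible error}. Every admissible error arises from a measurable input $v$. We use two simple properties; the second follows from Gronwall's inequality.

\textbf{S1.} Solutions of \eqref{err} with $a=\one$ are admissible. So are concatenations of admissible errors, and their multiples by $\lambda\in[-1,1]$.

\textbf{S2.} For fixed noise on a compact interval, the error depends continuously, in the uniform norm, on its initial value and on $v\in L^1$.

\stm{Proposition 2.1} Let $K$ be constant. Assume that all admissible errors starting in some ball $B_\sigma$, $\sigma>0$, remain in $B_\eps$. Then $\delta\le\Phi(C\eps)$. $\triangleleft$

\medskip
The proof rests on the next lemma. It says that the successive loops of the observer must work on separate time scales, since otherwise a parametric resonance can be excited.

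\stm{Lemma 2.1} Let $k\in\R^n$ and $d_1,\dots,d_{n-1}\in(0,1/4]$. Assume that, for all continuous $a_i(t)\in[d_i,1]$, every solution of
\begin{equation}\label{lin}
\dot e=A(a(t))e-ke_1
\end{equation}
is $O(\exp(-t))$ as $t\to\infty$. Then all $k_i$ are positive, and the ratios $\ell_i:=k_i/k_{i-1}$, where $k_0:=1$, satisfy
\begin{subequations}\label{ratios}
\begin{gather}
d_{n-1}\ell_n\ge1/n;\qquad \ell_3\le\ell_1\ \text{ if }n\ge3;\label{ra}\\
\ell_{j+1}\le Cd_{j-1}\ell_j,\qquad j=2,\dots,n-1.\quad\triangleleft\label{rb}
\end{gather}
\end{subequations}

\stm{Proof of Lemma 2.1} For constant $a$, the characteristic polynomial is $\sum_{i=0}^nc_is^{n-i}$, with $c_0=1$ and $c_i=k_ia_1\cdots a_{i-1}$. Its roots have real part at most $-1$. Thus all $c_i$ are positive and $c_{n-1}/c_n\le n$. Put $b_0:=\ell_1$ and $b_i:=a_i\ell_{i+1}$, so that $b_i=c_{i+1}/c_i$. All minors of the Hurwitz matrix $(c_{2q-p})_{p,q=1}^n$ of a stable real monic polynomial are nonnegative \cite{As}. In particular $c_ic_{i+1}\ge c_{i-1}c_{i+2}$, that is,
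\begin{equation}\label{hur}
b_{i-1}\ge b_{i+1},\quad i=1,\dots,n-2,\quad\text{for every constant }a\in\textstyle\prod_l[d_l,1].
\end{equation}
These facts give \eqref{ra}.

Now fix $j\in\{2,\dots,n-1\}$ and put
\[
\beta:=d_{j-1}\ell_j,\qquad B:=\ell_{j+1},\qquad\omega:=\sqrt{\beta B},\qquad\eta:=\sqrt{\beta/B}.
\]
We show that \eqref{lin} has a nonzero periodic solution if $\eta$ is smaller than an absolute constant. This contradicts the assumption, and so proves \eqref{rb}. Take $a_l=1$ for $l\ne j-1,j$. In the variables $u_l:=e_l/k_l$ and $w:=e_1$, system \eqref{lin} reads
\begin{equation}\label{norm}
w=b_0u_1,\qquad\dot u_l+w=b_lu_{l+1}\ \ (l<n),\qquad\dot u_n+w=0.
\end{equation}
Using \eqref{hur} with the extreme values of $a_{j-1}$ and $a_j$, we obtain, whenever the indices exist,
\begin{equation}\label{sep}
\begin{aligned}
b_{j-2},b_{j-4},\dots&\ge B,&\qquad b_{j-3},b_{j-5},\dots&\ge4\beta,\\
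b_{j+1},b_{j+3},\dots&\le\beta,& b_{j+2},b_{j+4},\dots&\le B/4.
\end{aligned}
\end{equation}

\step{Construction of $u_l$ for $l\ne j$} Let $s:=\im\omega$ and $\tau:=\omega t$. Define $Q_0:=1$ and $Q_l:=1+sQ_{l-1}/b_{l-1}$ for $1\le l<j$. Define $S_n:=1$ and $S_l:=1+b_lS_{l+1}/s$ for $j<l<n$. Then
\[
Q:=Q_{j-1}=1+\frac{s}{b_{j-2}}+\frac{s^2}{b_{j-2}b_{j-3}}+\cdots,\qquad
S:=S_{j+1}=1+\frac{b_{j+1}}{s}+\frac{b_{j+1}b_{j+2}}{s^2}+\cdots.
\]
By \eqref{sep}, the real and imaginary parts of $Q$ and $S$ are finite alternating sums whose terms decrease by a factor of at least $4$. Hence the real parts lie in $[3/4,1]$ and the imaginary parts in $[-\eta,\eta]$. So $S/Q=\mu\exp(\im\phi)$, with $\phi=O(\eta)$ and $3/4-O(\eta)\le\mu\le4/3+O(\eta)$. Here and below the implied constants are absolute. With $W:=\exp(\im\tau)/Q$, set
\[
w:=\operatorname{Re}W,\qquad u_l:=\frac{\operatorname{Re}(Q_{l-1}W)}{b_{l-1}}\ \ (l<j),\qquad u_l:=-\operatorname{Re}\frac{S_lW}{s}\ \ (l>j).
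\]
All equations \eqref{norm} now hold, except those with $l=j-1,j$, which become
\begin{equation}\label{two}
b_{j-1}(t)u_j=\cos\tau,\qquad\dot u_j+w=-b_j(t)\frac{\mu}{\omega}\sin(\tau+\phi).
\end{equation}

\step{Construction of $u_j$, $b_{j-1}$ and $b_j$} For a small constant $\theta$ let
\[
b_{j-1}(t):=\frac{2\beta}{1+\theta\sin2(\tau+\phi)},\qquad u_j:=\frac{\cos\tau}{b_{j-1}(t)}.
\]
Then $\dot u_j+w=\omega G(\tau)/(2\beta)$, where
\[
G(\tau):=\frac{d}{d\tau}\big[\cos\tau\,(1+\theta\sin2(\tau+\phi))\big]+2\eta w.
\]
We have $G(-\phi)=\sin\phi+2\theta\cos\phi+2\eta\,w|_{\tau=-\phi}$, which vanishes for some $\theta=O(\eta)$. Fix this $\theta$. Since $G(\tau+\pi)=-G(\tau)$, the function $G+\sin(\tau+\phi)$ vanishes at every zero of $\sin(\tau+\phi)$. Its derivative is $O(\eta)$, so its modulus is at most $O(\eta)|\sin(\tau+\phi)|$. Therefore the second equation in \eqref{two} defines a continuous function
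\[
b_j(t)=-\frac{B}{2\mu}\,\frac{G(\tau)}{\sin(\tau+\phi)}=\frac{B}{2\mu}(1+O(\eta)).
\]
For small $\eta$ we get $b_{j-1}(t)\in[\beta,4\beta]$ and $b_j(t)\in[B/4,B]$. Hence $a_{j-1}(t)\in[d_{j-1},1]$ and $a_j(t)\in[d_j,1]$, as required. $\Box$

\stm{Proof of Proposition 2.1} Let $\cR\subset B_\eps$ be the set of all values of admissible errors starting in $B_\sigma$. Put $E_i:=\sup_{\xi\in\cR}|\xi_i|>0$ and $d_i:=D_i(4E_{i+1})$. A solution of \eqref{err} with $a_i(t)\in[d_i,1]$ is admissible as long as $|e_i|\le2E_i$ for all $i$. If it starts in $\cR$, then $|e_i|\le E_i$ as long as it is admissible. By continuity it never leaves $\cR$. For $\nu=0$, solutions of \eqref{err} are solutions of \eqref{lin} multiplied by $\exp(t)$. So Lemma 2.1 applies and \eqref{ratios} holds. Let $p(s):=\sum_{i=0}^nk_is^{n-i}$.

\step{Claim 1} $E_j\le C\eps k_j/k_n$ for $j=2,\dots,n$.

This is clear for $j=n$, so let $j<n$. The solution of \eqref{lin} with $a=\one$ and $e(0)=\xi\in\cR$ satisfies $|e_n|\le\eps$. Its Laplace transform satisfies
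\[
p(s)\hat e_1(s)=\sum_{i=1}^n\xi_is^{n-i},\qquad k_n|\hat e_1(s)|=|\xi_n-s\hat e_n(s)|\le2\eps,\qquad s>0.
\]
By \eqref{ratios}, $\ell_i\ge c\ell_{j+1}$ for $i\le j$, and $\ell_i\le C\ell_{j+1}$ for $i>j$. Hence $p(s)\le Ck_j\ell_{j+1}^{n-j}$ for $s=\lambda\ell_{j+1}$, $\lambda\in[1,2]$, and so
\[
\max_{1\le\lambda\le2}\Big|\sum_{i=1}^n\xi_i\ell_{j+1}^{n-i}\lambda^{n-i}\Big|\le C\eps\,\frac{k_j}{k_n}\,\ell_{j+1}^{n-j}.
\]
All norms on the polynomials of degree less than $n$ are equivalent. So the coefficient of $\lambda^{n-j}$ obeys a bound of the same form, and the claim follows.

\step{Claim 2} $\delta\le C\eps k_1/k_n$.

For $a=\one$ and $e(0)=0$, every noise in \eqref{err} gives $|e_n|\le\eps$. Thus the impulse response from $\nu$ to $e_n$ has $L^1$ norm at most $\eps/\delta$. Its transform is $-k_n(s-1)^{n-1}/p(s-1)$. Evaluate it at $s=1+\im\omega$ with $\omega^2:=k_2=\ell_1\ell_2$. The first and third terms of $p$ cancel, and we get
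\[
\frac{\delta k_n}{\eps}\le\frac{|p(\im\omega)|}{\omega^{n-1}}\le k_1+\sum_{l=3}^n\ell_3\prod_{i=4}^l\frac{\ell_i}{\omega}.
\]
If $n\ge3$, then \eqref{ratios} gives $\ell_3\le\min\{\ell_1,C\ell_2\}\le C\omega$, and hence $\ell_i\le C\omega$ for all $i\ge3$. Since $\ell_3\le k_1$, the right hand side is at most $Ck_1$. This proves the claim.

Put $\bar h_n:=1$, $\bar h_i:=1/\ell_{i+1}$ for $i<n$, and $\bar r_i:=\eps k_i/k_n$. By \eqref{ratios} and the two claims, there is $C_1\ge1$, depending only on $n$, with
\[
\bar h_i\le C_1\bar h_{i+1}D_i(C_1\bar r_{i+1}),\qquad\bar r_i=\bar h_i\bar r_{i+1},\qquad\delta\le C_1\bar r_1.
\]
Let $h_i,r_i$ be given by \eqref{rec} with $r_n=C_1^{n^2}\eps$. Downward induction yields $\bar h_i\le C_1^{n-i}h_i$ and $\bar r_i\le C_1^{-ni}r_i$. Therefore $\delta\le r_1=\Phi(C_1^{n^2}\eps)$. $\Box$

\medskip
For time-varying gains we use curves along which the correction term can be made to vanish. Let $h_j,r_j$ be given by \eqref{rec} with $r_n=\Phi^{-1}(\delta)$, so that $r_1=\delta$. Put
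\[
N:=n+1,\quad d_j:=D_j(r_{j+1}),\quad\tau_j:=(32N)^{n-j}h_j\ln(4N),\quad R_n:=c_*r_n,\quad R_j:=\frac{\tau_jR_{j+1}}{8N}.
\]
Each $R_j/(c_*r_j)$ depends only on $n$ and $j$, so we can fix $c_*=c_*(n)>0$ such that
\begin{equation}\label{Rj}
R_j\le r_j/2\ \ (j\ge1),\qquad d_{j-1}\tau_jR_j=R_{j-1}/4\ \ (j\ge2).
\end{equation}
Given $j$ and $t$, define for $s\in[t-\tau_j,t]$
\[
\gamma(s):=\begin{cases}\exp(s-t)\,\dfrac{R_j}{\tau_j}\big((s-t+\tau_j)\one_j+\one_{j+1}\big),&j<n,\\[1ex]
\exp(s-t)\,R_n\one_n,&j=n.\end{cases}
\]
Let $a^j$ have entry $d_{j-1}$ in position $j-1$ and ones elsewhere. Then $|\gamma_i|\le R_i$ for all $i$, and
\begin{equation}\label{gam}
\dot\gamma=\gamma+A(a^j)\gamma-d_{j-1}\gamma_j\one_{j-1}.
\end{equation}
Here and below, terms with index $j-1$ are omitted if $j=1$. The following result is modeled on Landau's inequality between a function and its first two derivatives.

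\stm{Proposition 2.2} Let $(\cC_t)_{t\ge t_0}$ be a tube of radius $\eps$, and let $\|\cdot\|_t$ be the norm with unit ball $\cC_t$. Assume that, for $j=1,\dots,n$ and all $t\ge t_0+\tau_j$,
\begin{equation}\label{key}
\|\gamma(t)\|_t\le N\big(1+\|\gamma(t-\tau_j)\|_{t-\tau_j}\big)+\tfrac14R_{j-1}\sup_{t-\tau_j\le s\le t}\|\one_{j-1}\|_s.
\end{equation}
Then $\eps\ge c\,\Phi^{-1}(\delta)$. $\triangleleft$

\stm{Proof} The function $m(t):=\max_jR_j\|\one_j\|_t$ is locally bounded. Let $T:=\max_j\tau_j$ and $\bar m(t):=\sup_{[t-T,t]}m$, for $t\ge t_0+T$. If $j<n$, then $\|\gamma(t-\tau_j)\|_{t-\tau_j}$ and $\|\gamma(t)-R_j\one_j\|_t$ are both at most $\bar m(t)/(8N)$. If $j=n$, the first is at most $\bar m(t)/(4N)$ and the second is zero. Thus \eqref{key} gives $m(t)\le N+\bar m(t)/2$. It follows that $m$ is bounded, and then that $\limsup m\le2N$. On the other hand, $\cC_t\subset B_\eps$ gives $m(t)\ge R_n/\eps$. Hence $\eps\ge c_*r_n/(2N)$. $\Box$

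\medskip
The last tool is a substitute for superposition in the nonlinear system \eqref{adm}.

\stm{Lemma 2.2} Let $e$ be an admissible error on $[t_1,t_2]$, with $e(t_1)=\xi^1+\dots+\xi^P$. Then $e=e^1+\dots+e^P$ for some admissible errors $e^l$ with $e^l(t_1)=\xi^l$. $\triangleleft$

\stm{Proof} Let $\psi_i^+(s):=\max\{s,\varphi_i(s)\}$ and $\psi_i^-(s):=-\psi_i^+(-s)$. The values of $a_ie_{i+1}$ allowed in \eqref{adm} fill the interval $[\psi_i^-(e_{i+1}),\psi_i^+(e_{i+1})]$. We have
\[
\psi_i^+(s+s')\le\psi_i^+(s)+\psi_i^+(s').
\]
If one argument is nonnegative, this holds because $\psi_i^+$ is $1$-Lipschitz. If both are negative, it holds because $\varphi_i$ is convex, hence superadditive, on $\R_{\ge0}$.

Let $\psi_i$ be the function \eqref{test} that produces $e$, and $\nu$ the corresponding noise. By the inequality above, for all $s^1,\dots,s^P$ there is $\theta\in[0,1]$ such that the numbers
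\[
g_i^l(t,s^1,\dots,s^P):=(1-\theta)\psi_i^-(s^l)+\theta\psi_i^+(s^l)
\]
have sum $\psi_i(t,\sum_ls^l)$. Unless all $s^l$ vanish, $\theta$ is unique and depends continuously on them. Since $|g_i^l|\le|s^l|$, each $g_i^l$ is continuous in $(s^1,\dots,s^P)$ everywhere, and it is measurable in $t$. Put $g_n^l:=0$. By Carath\'eodory's existence theorem, the coupled system
\[
\dot e_i^l=e_i^l+g_i^l(t,e_{i+1}^1,\dots,e_{i+1}^P)-k_i(e_1^l+\nu/P),\qquad e^l(t_1)=\xi^l,
\]
has a solution on $[t_1,t_2]$. Each $e^l$ is admissible. Their sum solves the same Lipschitz initial value problem as $e$, so it equals $e$. $\Box$

\section{PROOF OF THEOREM 1.1}

\step{Proof of (i)} Let $h_i,r_i$ be given by \eqref{rec} with $\eps=\Phi^{-1}(\delta)$. Define
\[
L:=(2n+2)2^{n+1},\qquad\ell_{i+1}:=\frac{L^{n-i}}{h_i}\ \ (1\le i\le n),\qquad\ell_1:=L\ell_2,\qquad K_i:=\ell_1\cdots\ell_i.
\]
Then $\ell_i\ge1$ for all $i$, and $D_{i-1}(r_i)\ell_i=L\ell_{i+1}$ for $2\le i\le n$. Also $r_i/K_i=L^{n-i}r_{i+1}/K_{i+1}$, so that
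\begin{equation}\label{U}
r_i/K_i\le U:=\delta/K_1=L^{n(n-1)/2}\eps/K_n.
\end{equation}
Let $f\in\Sigma$ and $u_i:=e_i/K_i$. By H1 and H2, $\dot u_i=g_i-g_0+\pi_i$, where $|\pi_i|\le U+(n-1)|u|$ and
\[
g_0=L\ell_2(u_1+\nu/K_1),\qquad g_i=a_i\ell_{i+1}u_{i+1}\ \ (0<i<n),\qquad g_n=0,
\]
with $D_i(|e_{i+1}|)\le a_i\le1$. As is customary in recursive observer design (see e.g.\ \cite{YL}), we pass to successive differences. With $u_0:=0$, put
\[
\zeta_i:=u_i-u_{i-1},\qquad V:=\max_i2^{-i}|\zeta_i|,
\]
so that $|u|\le2^{n+1}V$.

Suppose that $V\ge U$ and that the maximum is attained at $i$, say with $\zeta_i>0$. Then $u_i\ge(2^i-\sum_{1\le l<i}2^l)V=2V$. For $i\ge2$ this gives $e_i\ge r_i$, by \eqref{U}. For $i=1$ it gives $u_1+\nu/K_1\ge V$. In both cases $g_{i-1}\ge L\ell_{i+1}V$. Hence, with $\pi_0:=0$,
\[
\dot\zeta_i=g_i-g_{i-1}+\pi_i-\pi_{i-1}\le-\big(L-(2n+1)2^{n+1}\big)\ell_{i+1}V\le-2^{n+1}V.
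\]
So $\dot V\le-V$ for almost all $t$ with $V\ge U$. The parallelepiped $\{e:V\le U\}$ is therefore invariant and is reached in finite time. On it, $|e|\le2^{n+1}K_nU\le C\eps$. This proves both assertions of (i).

\step{Construction of $f^*$} Choose a sequence of smooth inputs $v^q:[0,T_q]\to[0,1]^{n-1}$, with $T_q$ a positive integer and $v^q=\one$ near the endpoints, having the following property: every measurable input on an interval $[0,T]$ of integer length is the $L^1$ limit of a subsequence with $T_q=T$. Such a sequence exists by separability. Put
\[
s_0:=1,\qquad t_q:=(q+1)s_{q-1},\qquad s_q:=t_q+T_q,\qquad q\ge1.
\]
Let $f^*$ be the test system with input $v^q(t-t_q)$ on $[t_q,s_q]$ and $\one$ elsewhere.

\step{Proof of (ii)} Let $K$ be constant and $\cE(f^*,K,\delta)<\eps<\infty$. We verify the assumption of Proposition 2.1, using only the solution $x\equiv0$. On each interval $[s_{q-1},t_q]$, which has length $qs_{q-1}$, the error satisfies
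\[
\dot e=Me-k\nu,\qquad Me:=e+A(\one)e-ke_1.
\]
We have $k_n\ne0$, since otherwise $\dot e_n=e_n$ at all times. Hence the pair $(M,k)$ is controllable. Suppose that $M$ is not Hurwitz. Then $\int_0^\infty|\exp(Mt)k|\,dt=\infty$, so there are noises on the intervals $[s_{q-1},t_q]$ whose forced responses at $t_q$ tend to infinity in norm. Choosing their signs successively, we make $|e(t_q)|$ at least as large as these responses, a contradiction. Thus $M$ is Hurwitz.

By controllability, there is $\sigma>0$ such that any point of $B_\sigma$ can be steered to any other in unit time with $|\nu|\le\delta$. For $e(0)=0$ we have $|e(t)|\le\Gamma\exp(\Gamma t)$, with $\Gamma$ independent of the noise. So, for all large $q$, zero noise on $[s_{q-1},t_q-1]$ brings the error into $B_\sigma$, whatever noise was used before. We can then prescribe $e(t_q)\in B_\sigma$.

Let $\bar e$ be an admissible error on $[0,T]$, with $T$ an integer, $\bar e(0)\in B_\sigma$, input $\bar v$ and noise $\bar\nu$. Along a subsequence with $v^q\to\bar v$, arrange that $e(t_q)=\bar e(0)$, and use the noise $\bar\nu(t-t_q)$ on $[t_q,s_q]$. By S2, $e(t_q+\cdot)\to\bar e$ uniformly. Hence $|\bar e|\le\eps$. Proposition 2.1 now gives $\eps\ge c\,\Phi^{-1}(\delta)$, and (ii) follows.

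\step{Proof of (iii)} Let $e$ be the difference of the two solutions. On $J:=[t-\frac12,t]$ put $\tilde e(s):=\exp(t-\frac12-s)e(s)$. Then $|\tilde e_1|\le2\delta$, the component $\tilde e_n$ is constant, and $\dot{\tilde e}_i=a_i\tilde e_{i+1}$ with $D_i(|\tilde e_{i+1}|)\le a_i\le1$ for $i<n$. Let $\mu:=\max_J|\tilde e|$ be attained by the component $j$. Since $|\dot{\tilde e}_j|\le\mu$, we have $|\tilde e_j|\ge\mu/2$ on $J$.

If $|\tilde e_{i+1}|\ge R>0$ on an interval of length $l$, then $\tilde e_i$ is monotone there, with speed at least $\rho_i(R)$. So $|\tilde e_i|\ge l\rho_i(R)/4$ on the first or the last quarter of that interval. Apply this for $i=j-1,\dots,1$, and use $\lambda\rho_i(r)\ge\rho_i(\lambda r)$ for $0\le\lambda\le1$. We obtain
\[
\delta\ge\rho_1\circ\dots\circ\rho_{j-1}(c\mu)\ge\Phi_0(c\mu).
\]
As $|e(t)|\le2\mu$, the proof is complete. $\Box$

\section{PROOF OF THEOREM 1.2}

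In both parts we establish \eqref{key} and apply Proposition 2.2, whose notation we keep.

\step{Proof of (i)} Choose $\delta_0$ so that $\Phi^{-1}(\delta_0)\le1$ and $\psi_i(s)=\varphi_i(s)$ for $|s|\le\Phi^{-1}(\delta_0)$. Let $(\cC_t)$ be a certificate. Along any solution $x$, the error satisfies \eqref{err}, where $a_i$ is the difference quotient of $\psi_i$ between $x_{i+1}-e_{i+1}$ and $x_{i+1}$.

Fix $j$ and $t$, and divide $[t-\tau_j,t]$ into intervals $[s,s']$ of equal length $\Delta$. On each of them let $\lambda:=\max\{1,\|\gamma(s)\|_s\}$. These numbers are bounded independently of $\Delta$. Start the error at $e(s):=\gamma(s)/\lambda\in\cC_s$ and use the noise $-\gamma_1/\lambda$, which is allowed by \eqref{Rj}.

If $e_{i+1}(s)\ne0$, the $i$th difference quotient at time $s$ equals $D_i(2|e_{i+1}(s)|)\le a_i^j$ for $x_{i+1}(s)=0$, and is at least $1$ for $x_{i+1}(s)=3$. By continuity we can choose $x(s)\in[0,3]^n$ so that $A(a(s))e(s)=A(a^j)e(s)$. The correction term vanishes at time $s$, so \eqref{gam} gives
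\[
\lambda\dot e(s)=\dot\gamma(s)+d_{j-1}\gamma_j(s)\one_{j-1}.
\]
The right hand sides of \eqref{sys} and \eqref{obs} are continuous, and all data range over a compact set. Hence, for small $\Delta$, we have $|x|\le4$ on $[s,s']$ and, uniformly over the intervals,
\begin{equation}\label{step}
\gamma(s')=\lambda e(s')-\Delta\,d_{j-1}\gamma_j(s)\one_{j-1}+o(\Delta),\qquad e(s')\in\cC_{s'}.
\end{equation}
Consequently,
\[
\max\{1,\|\gamma(s')\|_{s'}\}\le\max\{1,\|\gamma(s)\|_s\}+\Delta\,d_{j-1}R_j\|\one_{j-1}\|_{s'}+o(\Delta).
\]
Summing, letting $\Delta\to0$ and using \eqref{Rj}, we obtain \eqref{key}. This proves (i).

\step{Proof of (ii)} Let $\sup_{f\in\Sigma}\cE(f,K,\delta)<\eps<\infty$. We may assume that $4\eps<r_n=\Phi^{-1}(\delta)$, since otherwise the desired bound on $\eps$ holds.

\step{Claim 3} There are $t_0\ge0$ and a nonempty open set $O$ such that all admissible errors with $e(t_0)\in O$ remain in $B_\eps$.

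Suppose not. We construct a smooth input, a noise, times $0=s_0<s_1<\cdots$ and nested closed balls $O_q$ of initial errors. Start with any ball $O_0$, and assume that the construction has reached $s_{q-1}$. The flow maps the interior of $O_{q-1}$ onto an open set at time $s_{q-1}$. Some admissible error starting in this set leaves $B_\eps$ before a time $s_q\ge s_{q-1}+1$. By S2, this persists if its input is replaced by an $L^1$-close smooth input equal to $\one$ near $s_{q-1}$ and $s_q$. It also persists for all initial errors in a small closed ball $O_q\subset O_{q-1}$. The resulting test system is in $\Sigma$, and a point of $\bigcap_qO_q$ gives $\limsup|e(t)|\ge\eps$. This contradiction proves the claim.

\step{Construction of the tube} Choose $\sigma>0$ with $B_\sigma\subset O-O$. Let $\cR_t$ be the set of values at time $t$ of admissible errors with $e(t_0)\in B_\sigma$. By Lemma 2.2 and S1, each such error is a difference of two admissible errors starting in $O$. Thus $\cR_t\subset B_{2\eps}$. By S1, $\lambda\cR_t\subset\cR_t$ for $|\lambda|\le1$, and $\cR_t$ contains the image of $B_\sigma$ under the linear flow with $a=\one$, $\nu=0$. So the closed convex hulls $\cC_t$ of the sets $\cR_t$ form a tube of radius $2\eps$. This tube need not be a certificate, and we verify \eqref{key} in two cases.

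\step{Case 1} $j\ne2$. Every solution of \eqref{err} with $a=a^j$ and $e(s)\in\cR_s$ is admissible. This is clear for $j=1$. For $3\le j\le n-1$ it holds because $D_{j-1}$ is constant. For $j=n$ it follows by continuity: the solution is admissible while $|e_n|\le r_n/2$, and $|e_n|\le2\eps<r_n/2$ while it is admissible. Thus, for each noise, the affine flow of \eqref{err} with $a=a^j$ maps $\cR_s$ into $\cR_{s'}$, and hence $\cC_s$ into $\cC_{s'}$, for $s'\ge s$. Its solutions starting at $\gamma(s)/\lambda$, with noise $-\gamma_1/\lambda$, satisfy \eqref{step}. So \eqref{key} follows as in (i).

\step{Case 2} $j=2$. We first show that every admissible error satisfies
\begin{equation}\label{quasi}
\|e(t)\|_t\le N(1+\|e(s)\|_s),\qquad t\ge s\ge t_0.
\end{equation}
Let $P$ be the least integer greater than $\|e(s)\|_s$. Then $e(s)/P$ is interior to $\cC_s$, so it lies in the convex hull of $\cR_s$. By Carath\'eodory's theorem on convex hulls, it is a convex combination of $N$ points of $\cR_s$. Since $\lambda\cR_s\subset\cR_s$ for $|\lambda|\le1$, the vector $e(s)$ is a sum of $NP$ points of $\cR_s$. By Lemma 2.2, $e(t)$ is a sum of $NP$ points of $\cR_t$. This gives \eqref{quasi}.

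Now let $\dot\vartheta=\vartheta+d_1\gamma_2$, with $\vartheta(t-\tau_2)=0$. Since $|\gamma_2(s)|\le\exp(s-t)R_2$, we have $|\vartheta|\le d_1\tau_2R_2=R_1/4\le\delta$ on $[t-\tau_2,t]$. By \eqref{Rj} and \eqref{gam}, the curve $\gamma+\vartheta\one_1$ is an admissible error, with $a=a^2$ and $\nu=-\vartheta$. Applying \eqref{quasi} to it, and then subtracting $\vartheta(t)\one_1$, we obtain \eqref{key}.

Proposition 2.2 gives $2\eps\ge c\,\Phi^{-1}(\delta)$, which proves (ii). $\Box$

\stm{Example} The system $f^*$ varies rapidly in time. A loss of accuracy also occurs for an autonomous system, with no certificate required. Consider
\[
\dot x_1=x_1+x_2,\qquad\dot x_2=x_2+\chi(x_3),\qquad\dot x_3=x_3,\qquad\chi(s):=\int_0^s\min\{r^2,1\}\,dr.
\]
It satisfies H1 and H2 with $\rho_1(r)=r/4$ and with $\rho_2(r)=r^3/12$ near zero. By Theorem 1.1(iii), the data determine its state to within $O(\delta^{1/3})$ as $\delta\to0$. We show that every constant gain has $\cE:=\cE(f,K,\delta)\ge\delta^{1/4}$.

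Assume $\cE<\infty$, and let $M$ be as in Section 3. The error equation is a bounded perturbation of $\dot e=Me-k\nu$, so $M$ has no eigenvalue with positive real part. Every bounded solution of this linear equation is a true error if $x_3(0)$ is large enough, so $M$ has no imaginary eigenvalue either. With $a:=k_1-2$ and $b:=k_2-k_1+1$, its characteristic polynomial is
\[
q(s)=s^3+(a-1)s^2+(b-a)s+k_3-b.
\]
Stability gives $1<a<b<k_3$ and $\omega^2:=(k_3-b)/(a-1)<b-a$. Put $\ell:=k_3/b>1$. Then $|q(\im\omega)|\le\omega b$ and $1+\omega^2\ge\ell$. The periodic response of $e_3$ to $\nu=\delta\cos\omega t$ therefore gives
\[
\cE\ge\frac{\delta k_3(1+\omega^2)}{|q(\im\omega)|}\ge\delta\ell^{3/2}.
\]
For $x\equiv0$ and $\nu=0$, the error equation has an equilibrium with $e_3>0$ and $\chi(e_3)=e_3/\ell$. Since $\chi(s)\le s^3$ for $s\ge0$, we get $\cE\ge\ell^{-1/2}$. The two bounds together give $\cE^4\ge\delta$.

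\end{document}
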